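# Budgeted Prediction With Limited Re-binning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In budgeted prediction with expert advice, $N$ experts have query costs $c_h$ summing to $C$, and the learner may spend $B$ per round. The algorithm of Amin, Kale, Tesauro and Turaga packs the experts into affordable bins, queries one bin per round, and has regret $O(\sqrt{(C/B)T\log N})$ after $T$ rounds. We determine how far binning can be improved, for fixed costs, oblivious losses and $T\ge (C/B)\log^5(eN)$. If the learner may use $r$ adaptively chosen partitions in succession, the minimax regret for every cost vector is

$$\Theta\left(\sqrt{T\Big(\log N+\frac CB+\frac1r\sum_h\frac{c_h}{B}\log\frac B{c_h}\Big)}\right).$$

We also find the minimax regret when the bins are chosen in advance and each expert lies in at most $d$ of them. With equal costs and $2\le M\le N/\log N$ queries per round, reaching the unrestricted optimal rate takes $\Theta(\log M)$ adaptive partitions, but $\exp(\Theta(M))$ fixed bins per expert. If also $M\ge\log^2(eN)$, a fresh random partition in every round gives no better rate than a single fixed one.

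## 1 Introduction

A system that cannot afford to evaluate all of its models in every round must decide which ones to evaluate together. Amin et al. [2] proposed a simple rule. Their algorithm, BEXP, partitions the experts into bins that fit the budget, samples an expert, and queries its bin. They proved a regret bound of $O(\sqrt{(C/B)T\log N})$ and a lower bound of $\Omega(\sqrt{(C/B)T})$. They also observed that the bins may be changed during play. They found random re-binning useful in practice, but obtained no better rate from it.

There are two natural ways to give such an algorithm more freedom. It can rebuild its bins occasionally, using what it has learned. Or it can prepare many overlapping bins in advance. If a bin is a set of models deployed together, the first option requires redeployment and the second requires replication. We ask how much regret each resource saves.

Call a family of affordable bins a *menu*. An *$(r,d)$-algorithm* uses at most $r$ menus in succession, and in each menu an expert lies in at most $d$ bins. It may use all past observations to choose the menus, the times at which they change, and the bin queried in each round. Thus BEXP is a $(1,1)$-algorithm. Write

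$$K=\frac CB,\qquad L=\log(eN),\qquad H_b=\sum_h\frac{c_h}{B}\log_+\frac{B}{b\,c_h},$$

where $\log_+x=\max\{0,\log x\}$. Our main result is the following.

**Theorem 1** *Fix $N\ge2$ experts with costs $0<c_h\le B\le C$, let $T\ge KL^5$, and let the losses be chosen obliviously. The following statements about worst-case expected regret hold with universal constants.*

*(a) For all $r,d\ge1$, every $(r,d)$-algorithm has regret*
$$\Omega\Big(\sqrt{\big(L+K+H_{\log(ed)}/r\big)\,T}\Big).$$

*(b) If $d=1$ or $r=1$, some $(r,d)$-algorithm attains this order.*

*(c) Suppose an algorithm draws a new menu of at most $F$ bins in every round, independently of the losses. However it chooses bins from these menus, its regret is $\Omega\big(\sqrt{(L+K+H_{\log(eF)})T}\big)$.*

For illustration, take unit costs and an integer budget $M$ with $2\le M\le N/\log N$. Then $K=N/M$, and the minimax rates are as follows.

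| Bins available to the learner | Order of regret |
|---|---|
| $r$ adaptive partitions | $\sqrt{KT\,(1+(\log M)/r)}$ |
| One menu, at most $d$ bins per expert | $\sqrt{KT\,(1+\log_+(M/\log(ed)))}$ |
| A loss-independent random partition each round, if $M\ge L^2$ | $\sqrt{KT\log M}$ |
| All affordable sets | $\sqrt{KT}$ |

When $M=\sqrt N$, the BEXP bound therefore cannot be improved by random re-binning. Nor can it be improved by a bounded number of adaptive menus, even with $\exp(N^{1/4})$ bins per expert. Yet $O(\log N)$ adaptive partitions remove its logarithmic factor entirely. The lower bounds also hold for algorithms that average the advice they query.

## 2 Related work

Seldin et al. [12] studied equal costs and proved regret $O(\sqrt{(N/M)T\log N})$. Kale [7] used binning for bandits with limited advice. For equal costs, the two-layer algorithm of Yun et al. [13] attains the optimal order $\sqrt{(N/M+\log N)T}$, so the last row of the table is known. That algorithm assembles a new query set in every round. Our results quantify how much of this freedom is necessary, for arbitrary costs.

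The closest work is that of Chen, He and Zhang [5]. For a fixed partition into groups of sizes $m_k$, they prove that the minimax regret is $\Theta(\sqrt{T\sum_k\log(m_k+1)})$ for large $T$. Optimizing their formula over partitions essentially gives the case $r=d=1$ of Theorem 1. Their lower bound is a direct sum over fixed, disjoint groups. Ours must handle exponentially many overlapping groups, which the learner designs and may replace. Related logarithmic factors arise for feedback graphs [6] and bandits with expert advice [4], where the environment determines what is observed together.

Batched bandits [11] and switching budgets [1] limit how often a learner can react to feedback or change its action. Here it may do both in every round. Only the grouping is restricted.

Our algorithms use the implicit normalization of Audibert and Bubeck [3] and the loss estimator of [2]. Placing exponential weights inside a polynomial potential, as in Section 6, follows the two-stage design of [5]. The decaying term in Section 4 plays a role similar to the variance penalty in Squint [8]. The lower bound uses truncated likelihood ratios and the standard stack representation of bandit observations [9].

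## 3 Preliminaries

Let $\mathcal H$ be the set of experts. We scale the costs so that $B=1$ and write $c(S)=\sum_{h\in S}c_h$, with the same convention for other vectors. Logarithms are natural unless marked. For $b\ge1$, Jensen's inequality gives $H_b\le H_1\le K\log(N/K)\le KL$.

The learner knows the costs and $T$. Losses $\ell_t(h)\in[0,1]$ are fixed before play. A *bin* is a set of cost at most 1, and a *menu* is a family of bins covering $\mathcal H$. In round $t$ the learner picks a bin $S_t$ of its current menu, follows an expert $h_t\in S_t$, and observes the losses in $S_t$. Its expected regret is

$$\mathbb E\sum_{t=1}^T\ell_t(h_t)-\min_h\sum_{t=1}^T\ell_t(h).$$

An $(r,d)$-algorithm replaces its menu between rounds, at most $r-1$ times on every run. We write $\mathbb E_t$ for expectation given the past.

We use two known lower bounds, which hold for all algorithms when $T\ge KL^5$. The regret is $\Omega(\sqrt{KT})$ by [2, Theorem 4]. It is $\Omega(\sqrt{LT})$ even with full information, on independent fair coin losses (see [10]).

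We also use two packing facts. First-fit packing leaves at most one bin half full or less. For the second fact, suppose items have sizes $\gamma_i\le\beta$ and values $v_1\ge v_2\ge\dots\ge0$. *Next fit* packs them in this order, opening a new container of capacity $\beta$ whenever the next item does not fit. Then

$$\sum_{\text{containers }S}\ \max_{i\in S}v_i\ \le\ v_1+\frac2\beta\sum_i\gamma_iv_i. \tag{1}$$

Indeed, container $k-1$ and the first item of container $k$ have total size above $\beta$, and all their values are at least the maximum in container $k$. Each item is counted at most twice.

## 4 Algorithm

We first describe an $(r,1)$-algorithm. At regular intervals it groups experts that have similar costs and similar current weights. Between re-binnings, an expert may pull away from the rest of its bin. Each bin therefore carries an extra potential term that tracks its leader. This term is negligible when the bin is formed, and its gradual decay pays for the variance it introduces.

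**Prediction step.** Fix $\Gamma,\varepsilon>0$. We maintain a vector $X\in\mathbb R^{\mathcal H}$ of scaled loss estimates, initially zero. For a potential $G:\mathbb R^{\mathcal H}\to(0,\infty)$, define

$$\Phi_G(X)=\min_{\nu\in\mathbb R}\{\Gamma\nu+G(X+\nu\mathbf 1)\}.$$

Our potentials are convex, continuously differentiable and strictly decreasing in each coordinate. They grow exponentially as $\nu\to-\infty$, so the minimum is attained. Call the minimizing vector $s=X+\nu\mathbf 1$ the *state* of $G$. The numbers $g_h=-\partial_hG(s)$ are positive and sum to $\Gamma$.

Given a partition of the experts, the prediction step samples $h_t$ from $g/\Gamma$ and observes the part $S$ containing it. It then adds to $X$ the vector

$$\Delta_h=\frac{\varepsilon\,\ell_t(h)}{g(S)}\,\mathbf I[h\in S]. \tag{2}$$

**Weight functions.** For $0<\alpha\le1$ and $\Lambda\ge1$, let

$$u_{\alpha,\Lambda}(y)=\min\{\alpha y,\sqrt y,\Lambda\}.$$

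This function is nondecreasing, and $u_{\alpha,\Lambda}(y)/y$ is nonincreasing. Let $\psi_\Lambda$ solve $\psi'=-\psi\,u_{1,\Lambda}(\psi)$ with $\psi(0)=1$. Let $\psi_{\alpha,\Lambda}$ solve the same equation with rate $u_{\alpha,\Lambda}$, and agree with $\psi_\Lambda$ wherever $\psi_\Lambda\ge\alpha^{-2}$. This is consistent because the two rates coincide on that range.

These functions are positive, decreasing and convex on $\mathbb R$, and $\psi_{\alpha,\Lambda}\ge\psi_\Lambda$. Each has a locally Lipschitz derivative. With $u$ its own rate, each satisfies

$$\psi''\le2u(\psi)\,|\psi'|=2u(\psi)^2\psi \tag{3}$$

except at finitely many points. Finally, for $y\ge1$,

$$\psi_\Lambda(x)\le y\quad\Longrightarrow\quad -x\le\int_1^y\Big(\frac1{v^{3/2}}+\frac1{\Lambda v}\Big)dv\le2+\frac{\log y}{\Lambda}. \tag{4}$$

**Parameters.** In this section and the next, raise every cost below $1/N$ to $1/N$, and replace $r$ by $\min\{r,\lfloor L\rfloor\}$. This increases $L+K+H_1/r$ by at most a constant factor.

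The *class* $p_h$ of expert $h$ is the least power of two that is at least $\max\{2,r,\log(1/c_h)\}$. Since $p_h\le2L$, there are at most $\log_2(2L)$ classes, and their values sum to at most $4L$. Set

$$\omega_h=\frac{p_h}r,\quad \Gamma=L+\sum_h\omega_hc_h,\quad \Lambda_h=p_h+\log\Gamma,\quad \varepsilon=10^{-3}\sqrt{\frac\Gamma T},\quad n=\Big\lceil\frac Tr\Big\rceil .$$

Then $\omega_h\ge1$ and $L+K\le\Gamma=O(L+K+H_1/r)$. The assumption on $T$ gives $\varepsilon=O(L^{-2})$ and $p_h\le n\le2T/r$. The *reference potential*, which does not depend on any partition, is

$$A(s)=\sum_h\omega_hc_h\psi_{\Lambda_h}(s_h).$$

**Re-binning.** Compute the state $s$ of $A$. With $j_0=-\lceil\log_2\Gamma\rceil$, assign expert $h$ to the *band*

$$j=\max\{j_0,\lfloor\log_2\psi_{\Lambda_h}(s_h)\rfloor\}.$$

Pack the experts of each class and band separately, by first fit.

Within each class, merge into one *overflow bin* all bins that have band $j\ge0$ and cost below $2^{-j/2}/4$. There is at most one such bin per band, so the merged cost is at most $\frac14\sum_{j\ge0}2^{-j/2}<1$. The potential $G_S$ of an overflow bin consists of its members' terms in $A$.

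All other bins are *regular*. The members of a regular bin $S$ share the values $p,\omega,\Lambda$ and a band $j$. Put $\mu=c(S)$ if $j\ge0$ and $\mu=\max\{c(S),1/4\}$ if $j<0$. Let $\alpha=\min\{1,4\mu\}$, and define

$$G_S(s;\theta)=\omega\mu\Big(\bar y^{\,p}+\theta^p\sum_{h\in S}y_h^p\Big)^{1/p},\qquad y_h=\psi_{\alpha,\Lambda}(s_h),\qquad \bar y=\sum_{h\in S}\frac{c_h}{c(S)}y_h. \tag{5}$$

**Algorithm 1** Budgeted Experts With Re-binning.

> Initialize $X=0$.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. If $n$ divides $t-1$, re-bin the experts and set $\theta=1/6$.
> 2. Perform the prediction step with the current bins and $G=\sum_SG_S$.
> 3. Multiply $\theta$ by $e^{-1/n}$.
>
> **end for**

The algorithm uses at most $r$ partitions, and $1/17\le\theta\le1/6$ throughout.

## 5 Analysis

We prove three lemmas. The first relates the potential to the losses. If a round uses $G$, with state $s$, and ends with potential $G'$, define its *excess* as

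$$D=G'(s+\Delta)-G(s)+\langle g,\Delta\rangle .$$

**Lemma 1** *In every prediction step, $\mathbb E_t[\Gamma\Delta_h]=\varepsilon\ell_t(h)$ for all $h$, and*
$$\mathbb E_t\Phi_{G'}(X+\Delta)\le\Phi_G(X)-\varepsilon\,\mathbb E_t\ell_t(h_t)+\mathbb E_tD .$$

*Proof:* Part $S$ is chosen with probability $g(S)/\Gamma$. With (2), this gives the first claim, and hence $\mathbb E_t\langle g,\Delta\rangle=\varepsilon\mathbb E_t\ell_t(h_t)$. For the second claim, bound the new minimum by its value at the old $\nu$. □

The next lemma shows that re-binning costs little.

**Lemma 2** *We have $\Phi_A(0)\le\Gamma$, and $\Phi_A(X)\ge-\Gamma X_h-4\Gamma$ for all $X$ and $h$. At all times $G\ge A$. Immediately after re-binning, there are $O(\Gamma)$ regular bins and*
$$\Phi_G(X)\le\Phi_A(X)+10\Gamma/r .$$

*Proof:* First, $\Phi_A(0)\le A(0)\le\Gamma$. Let $s$ be the state of $A$ at $X$. The negated partial derivatives of $A$ at $s$ sum to $\Gamma$, and $y\le1+y\,u_{1,\Lambda}(y)$ for all $y>0$. Therefore

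$$A(s)\le2\Gamma. \tag{6}$$

As $c_h\ge e^{-p_h}$, this gives $\psi_{\Lambda_h}(s_h)\le2e^{\Lambda_h}$, so $s_h\ge-4$ by (4). Thus $\Phi_A(X)\ge\Gamma\nu=\Gamma(s_h-X_h)\ge-\Gamma X_h-4\Gamma$.

The inequality $G\ge A$ follows from (5), $\mu\ge c(S)$ and $\psi_{\alpha,\Lambda}\ge\psi_\Lambda$.

Now consider a newly formed regular bin. Its members satisfy $y_h=\psi_\Lambda(s_h)$. For $j<0$ this holds because $\alpha=1$, and for $j\ge0$ because $\psi_\Lambda(s_h)\ge2^j\ge\alpha^{-2}$. Let $Y=\max_{h\in S}y_h$. Since $|S|\le e^p$ and $\theta=1/6$,

$$G_S\le\omega\mu\big(\bar y^{\,p}+(Y/2)^p\big)^{1/p}\le2\omega\mu Y.$$

There are three cases.

1. If $\mu=c(S)$ and $j>j_0$, then $Y\le2\bar y$. So $G_S$ is at most $2^{1/p}\le1+1/r$ times the bin's share of $A(s)$. By (6), these bins exceed their shares by at most $2\Gamma/r$ in total.
2. If $\mu=c(S)$ and $j=j_0$, then $Y\le2/\Gamma$. These bins have total potential at most $4\le4\Gamma/r$.
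3. If $\mu>c(S)$, then $j<0$, $\mu=1/4$ and $G_S\le\omega2^j$. There is at most one such bin per class and band, so their total potential is at most $4L/r$.

Hence $G(s)\le A(s)+10\Gamma/r$, which proves the bound on $\Phi_G$.

It remains to count bins. A regular bin with $j\ge0$ contributes at least $1/4$ to $A(s)$, so there are at most $8\Gamma$ of them. The negative bands contain at most $2K$ bins of cost above $1/2$, and at most $|j_0|\log_2(2L)=O(\Gamma)$ others. □

The third lemma compares the curvature of (5) with its decay. Fix a regular bin $S$, a vector $s$, and $\theta\in[1/17,1/6]$. Write $G_S=G_S(s;\theta)$, $g_h=-\partial_hG_S$, $u=u_{\alpha,\Lambda}$, and

$$Y=\max_{h\in S}y_h,\qquad U=u(Y),\qquad \sigma=\frac{\theta^p\sum_{h\in S}y_h^p}{\bar y^{\,p}+\theta^p\sum_{h\in S}y_h^p}.$$

**Lemma 3** *We have $G_SU\le100\,g(S)$ and $\omega U^2\le6800\,g(S)$. Moreover, if $0\le\Delta_h\le\xi$ on $S$ and $pU\xi\le1$, then*
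$$G_S(s+\Delta;\theta e^{-1/n})\le G_S-\sum_{h\in S}g_h\Delta_h+(1+2p\sigma)G_SU^2\xi^2-\frac{\sigma G_S}{6n}.$$

*Proof:* Let $v$ have coordinates $v_0=\bar y$ and $v_h=\theta y_h$ for $h\in S$. Put $\rho_i=v_i^p/\|v\|_p^p$, so that $G_S=\omega\mu\|v\|_p$ and $\sigma=1-\rho_0$. Differentiation gives

$$\frac{g(S)}{G_S}=\frac{\rho_0}{\bar y}\sum_{h\in S}\frac{c_h}{c(S)}y_hu(y_h)+\sum_{h\in S}\rho_hu(y_h)\ \ge\ \frac UY\sum_i\rho_iv_i .$$

The inequality uses $u(y_h)\ge Uy_h/Y$ and Jensen's inequality. By the power mean inequality,

$$\sum_i\rho_iv_i\ge(|S|+1)^{-1/p}\|v\|_p\ge\frac{\theta Y}{2e}\ge\frac Y{100}.$$

This proves the first claim. Since $\mu Y\ge\alpha Y/4\ge U/4$, we have $G_S\ge\omega\mu\theta Y\ge\omega U/68$, and the second claim follows.

For the last claim, let $f(\tau)=G_S(s+\tau\Delta;\theta)$ for $0\le\tau\le1$. All weights decrease along this path. Thus $a_i=v_i'/v_i$ lies in $[-U\xi,0]$, and $v_i''/v_i\le2U^2\xi^2$ by (3). Differentiating the norm twice gives

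$$\frac{f''}f=\sum_i\rho_i\frac{v_i''}{v_i}+(p-1)\operatorname{Var}_\rho(a),\qquad \operatorname{Var}_\rho(a)\le\sum_i\rho_i(a_i-a_0)^2\le\sigma(\tau)U^2\xi^2 .$$

Each $v_i^p$ falls by a factor of at most $e^{pU\xi}\le e$. Consequently

$$\sigma(\tau)f(\tau)=\omega\mu\,\frac{\sum_{h\in S}v_h(\tau)^p}{\|v(\tau)\|_p^{p-1}}\in\Big[\frac{\sigma G_S}e,\ e\sigma G_S\Big].$$

It follows that $f''\le(2+ep\sigma)G_SU^2\xi^2$. Taylor's formula now bounds $f(1)$ by the first three terms in the claim.

Finally, lowering $\theta$ multiplies $f(1)$ by

$$\big(1-\sigma(1)(1-e^{-p/n})\big)^{1/p}\le1-\frac{\sigma(1)}{2n},$$

where we used $p\le n$. This subtracts at least $\sigma G_S/(2en)\ge\sigma G_S/(6n)$. □

We can now bound the regret.

**Theorem 2** *For $T\ge KL^5$, Algorithm 1 has expected regret $O\big(\sqrt{(L+K+H_1/r)T}\big)$.*

*Proof:* Write the excess of a round as a sum $D=\sum_SD_S$ over bins. Bin $S$ is chosen with probability $g(S)/\Gamma$. If it is chosen, then $\Delta_h\le\xi=\varepsilon/g(S)$ on $S$. Otherwise $\Delta$ vanishes on $S$.

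Suppose $S$ is regular and $pU\varepsilon\le g(S)$. Apply Lemma 3 to both outcomes, with $\xi=0$ when $S$ is not chosen. Using $p/\omega=r$ and $n\le2T/r$,

$$\mathbb E_tD_S\le\frac{\varepsilon^2(1+2p\sigma)G_SU^2}{\Gamma\,g(S)}-\frac{\sigma G_S}{6n}\le\frac{100\,\varepsilon^2U}\Gamma+r\sigma G_S\Big(\frac{13600\,\varepsilon^2}\Gamma-\frac1{12T}\Big).$$

The bracket is negative by the choice of $\varepsilon$.

Suppose $S$ is regular and $g(S)<pU\varepsilon$. Since $U^2\le6800\,g(S)$, we get $g(S)\le6800p^2\varepsilon^2=O(\varepsilon)$. Neither adding $\Delta$ nor lowering $\theta$ increases $G_S$. So $D_S\le\varepsilon$ if $S$ is chosen, and $D_S\le0$ otherwise. Hence $\mathbb E_tD_S=O(\varepsilon^2/\Gamma)$.

For an overflow bin, (3) gives $\psi''\le2\Lambda|\psi'|$, and $|\psi'|$ is decreasing. Thus $D_S\le\Lambda g(S)\xi^2$ when the bin is chosen, and $\mathbb E_tD_S\le\Lambda\varepsilon^2/\Gamma$.

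Over regular bins, Lemmas 2 and 3 give $\sum(1+U)\le\sum(2+U^2)=O(\Gamma)$. Over overflow bins, $\sum\Lambda\le4L+\log_2(2L)\log\Gamma=O(\Gamma)$. Altogether $\mathbb E_tD=O(\varepsilon^2)$.

Now sum Lemma 1 over the rounds, using Lemma 2 to pass between $A$ and $G$ at both ends of each of the at most $r$ epochs. For the final $X$ and any expert $h$,

$$-\varepsilon\sum_t\ell_t(h)-4\Gamma\ \le\ \mathbb E\,\Phi_A(X)\ \le\ 11\Gamma-\varepsilon\,\mathbb E\sum_t\ell_t(h_t)+O(\varepsilon^2T).$$

The regret is therefore $O(\Gamma/\varepsilon+\varepsilon T)=O(\sqrt{\Gamma T})$. □

## 6 Extensions

**Overlapping Bins.** A single menu can imitate re-binning if it already contains the groupings that will be needed. We return to the original costs.

**Theorem 3** *For all $d,T\ge1$, there is a $(1,d)$-algorithm with expected regret $O\big(\sqrt{(L+K+H_{\log(ed)})T}\big)$.*

*Proof:* Let $b\ge1$ be the largest power of two with $e^{3b}\le d$ and $b\le2N$, or let $b=1$ if there is none. Either $7b\ge\log(ed)$, or $b>N$ and $H_b\le N/(eb)\le1$. In both cases $H_b\le H_{\log(ed)}+2K$.

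*Packets.* Each expert of cost above $1/b$ forms its own *packet*. Pack the other experts into packets of capacity $1/b$, by next fit in order of increasing cost. Give packet $P$ the size $\gamma_P=\max\{c(P),1/b\}$ and the value $p_P=\log(e|P|)$.

Among the cheap experts, $p_P$ is at most the maximum over $P$ of $v_h=\min\{L,\log(e/(bc_h))\}$. Applying (1) to these values gives

$$\Gamma:=L+\sum_P\gamma_Pp_P=O(L+K+H_b).$$

Next pack the packets into *home bins* of capacity 1, by next fit in order of decreasing $p_P$. By (1), the maxima of $p_P$ in the home bins sum to at most $2\Gamma$. In particular, there are at most $2\Gamma$ home bins. Each holds at most $b$ packets.

*The menu.* For $j\ge0$, cut the sequence of home bins into *$j$-blocks* of $4^j$ consecutive bins, the last possibly shorter. The menu contains the home bins. For each $j$ with $2^j<b$, it also contains every union of packets from one $j$-block with total size at most $2^{-j}$.

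Such a union selects at most $b2^{-j}$ packets from at most $b4^j$. One block therefore contributes at most $(e8^j)^{b2^{-j}}\le e^{2b}$ sets. Each expert lies in at most $1+e^{2b}\log_2b\le d$ bins.

*The potential.* Use the prediction step with $\varepsilon=\sqrt{\Gamma/T}$ and

$$G(s)=\sum_P\gamma_P\psi_L(x_P),\qquad x_P=-\frac1{p_P}\log\Big(\frac1{|P|}\sum_{h\in P}e^{-p_Ps_h}\Big).$$

At the state of $G$, put $y_P=\psi_L(x_P)$ and $u_P=u_{1,L}(y_P)$. Then

$$g(P)=\gamma_Py_Pu_P,\qquad\sum_Pg(P)=\Gamma. \tag{7}$$

Thus $y_P\le b\Gamma=e^{O(L)}$, and (4) gives $x_P\ge-O(1)$. Since $s_h\ge x_P-1$ for $h\in P$, we obtain $\Phi_G(X)\ge-\Gamma X_h-O(\Gamma)$. Also $\Phi_G(0)\le\Gamma$.

*The partition used in a round.* Call $P$ *hot* if $u_P>p_P$, and give it the level $j=\lfloor\log_2u_P\rfloor$, so that $1\le2^j\le L$. The packets of a home bin that are not hot form one part. A hot packet of level $j$ and size above $2^{-j-1}$ forms its own part. This covers every level-$j$ packet when $2^j\ge b$. Within each $j$-block, pack the remaining level-$j$ packets by first fit with capacity $2^{-j}$.

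Every part lies in a bin of the menu. The learner queries that bin and ignores any extra observations.

A level-$j$ packet has $y_Pu_P\ge u_P^3\ge8^j$. By (7), these packets have total size at most $\Gamma8^{-j}$. All but one of their parts in each block have size above $2^{-j-1}$, and there are at most $2\Gamma4^{-j}+1$ blocks. So level $j$ has at most $4\Gamma4^{-j}+1$ parts.

*The excess.* Along $s+\tau\Delta$ with $0\le\Delta_h\le\xi$, we have $0\le x_P'\le\xi$ and $-x_P''\le p_P\xi^2$. By (3) and Taylor's formula, packet $P$ contributes at most $(u_P+p_P)g(P)\xi^2$ to the excess. Therefore

$$\mathbb E_tD\le\frac{\varepsilon^2}\Gamma\sum_{\text{parts }S}\ \max_{P\subseteq S}(u_P+p_P)\le\frac{\varepsilon^2}\Gamma\Big(4\Gamma+\sum_{j:\,1\le2^j\le L}2^{j+2}(4\Gamma4^{-j}+1)\Big)\le44\varepsilon^2 .$$

Summing Lemma 1 as before gives regret $O(\sqrt{\Gamma T})$. □

Theorems 2 and 3 prove Theorem 1(b).

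**Convex Losses.** As in the BEXP-AVG algorithm of [2], either algorithm may predict with the $g$-weighted average of the advice in the chosen part. For convex losses, Jensen's inequality preserves the regret bounds. The next section shows that averaging cannot improve their order for the absolute loss.

## 7 Lower Bound

In this section we prove parts (a) and (c) of Theorem 1. The adversary favors one expert during an interval in which the menu is unlikely to change. Many other experts look equally promising by chance. To separate them quickly, the learner would need a bin in which promising experts are concentrated. A menu chosen before the interval is unlikely to contain such a bin around the favored expert.

**Theorem 4** *Let $T\ge KL^5$. For an $(r,d)$-algorithm, put $b=\log(ed)$. For an algorithm as in Theorem 1(c), put $b=\log(eF)$ and $r=1$. In either case, some fixed loss sequence forces expected regret $\Omega\big(\sqrt{(L+K+H_b/r)T}\big)$.*

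*Proof:* By the known bounds in Section 3, we may assume $H_b\ge10^5r(K+L)$. Since $H_b\le KL$, this implies $r\le10^{-5}L$. Hence $n=\lfloor T/(10r)\rfloor$ satisfies $n\ge T/(20r)\ge H_b$.

Let $\mathbf P_0$ make all losses independent fair bits. Divide the first $10rn$ rounds into $10r$ windows of length $n$. For a given window, let $J$ be the event that the menu is replaced between two of its rounds. An $(r,d)$-algorithm makes fewer than $r$ replacements, so we can fix a window with $\mathbf P_0(J)\le1/10$. In case (c), take the first window.

Define

$$z_h=\frac1{bc_h},\qquad\mathcal H'=\{h:10^4\le z_h\le N^2\},\qquad H'=\sum_{h\in\mathcal H'}c_h\log z_h .$$

Experts with $z_h<10^4$ contribute at most $10K$ to $H_b$. An expert with $z_h>N^2$ contributes at most $(\log z_h)/z_h\le z_h^{-1/2}\le1/N$. Thus $H'\ge H_b/2\ge5\cdot10^4L$.

For $h\in\mathcal H'$, set

$$\varepsilon^2=\frac{H'}{3200\,n},\qquad m_h=\Big\lfloor\frac{\log z_h}{2\varepsilon^2}\Big\rfloor .$$

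Then $\varepsilon^2\le1/3200$ and

$$\frac{\log z_h}{4\varepsilon^2}\le m_h\le\frac{\log N}{\varepsilon^2}\le\frac n2. \tag{8}$$

Let $\mathbf P_h$ agree with $\mathbf P_0$, except that the losses of $h$ inside the window are independent bits of mean $(1-\varepsilon)/2$. Let $n_h$ count the window rounds with $h\in S_t$. Under $\mathbf P_h$, every other window round has expected regret $\varepsilon/2$ against $h$, and no round has negative expected regret. So

$$\mathbb E_h[\text{Regret}]\ge\frac\varepsilon2\,\mathbb E_h[n-n_h]. \tag{9}$$

Lemma 4 below provides an expert $h$ with $\mathbf P_h(n_h<m_h)\ge1/2$. By (8) and (9), the expected regret under $\mathbf P_h$ is at least

$$\frac{\varepsilon n}8=\Omega(\sqrt{H'n})=\Omega\big(\sqrt{H_bT/r}\big).$$

The losses are drawn independently of the learner's randomness, so some fixed sequence attains this bound. □

The following lemma supplies the expert that is queried too rarely.

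**Lemma 4** *In the construction above, some $h\in\mathcal H'$ satisfies $\mathbf P_h(n_h<m_h)\ge1/2$.*

*Proof:* Give each expert a stack of $n$ independent bits, and answer its $i$th query in the window with its $i$th bit. Bins are chosen before their losses are seen, so this preserves the law of the interaction under $\mathbf P_0$ and each $\mathbf P_h$. The stacks are independent of the learner's random seed and of all rounds before the window.

Let $\mathbf Q_h$ bias only the first $m_h$ bits in the stack of $h$. The event $\{n_h\ge m_h\}$ does not depend on the later bits of that stack, so

$$\mathbf P_h(n_h\ge m_h)=\mathbf Q_h(n_h\ge m_h).$$

The likelihood ratio $V_h=d\mathbf Q_h/d\mathbf P_0$ is a product of $m_h$ factors $1\pm\varepsilon$, and depends only on the stack of $h$. Under $\mathbf P_0$ these ratios are independent and have mean 1. Moreover,

$$\mathbb E_0V_h^2=(1+\varepsilon^2)^{m_h}\le\sqrt{z_h},\qquad \mathbf Q_h(V_h>z_h)\le\frac{\mathbb E_0V_h^2}{z_h}\le0.01. \tag{10}$$

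We average over $h\in\mathcal H'$ with weights $\pi_h=c_hm_h/Z$, where $Z=\sum_{h\in\mathcal H'}c_hm_h$. By (8) and the definition of $m_h$,

$$Z\ge\frac{H'}{4\varepsilon^2}=800n,\qquad\pi_h\le\frac{2c_h\log z_h}{H'}. \tag{11}$$

It suffices to show that $\sum_h\pi_h\mathbf Q_h(n_h\ge m_h)\le1/2$.

Put $W_h=c_h\min\{V_h,z_h\}$ for $h\in\mathcal H'$, and $W_h=0$ otherwise. Then $0\le bW_h\le1$ and $\mathbb E_0W_h\le c_h$. By independence and the inequality $e^x\le1+2x$ on $[0,1]$, every fixed set $S$ of cost at most 1 satisfies

$$\mathbb E_0e^{bW(S)}\le\prod_{h\in S}(1+2bc_h)\le e^{2b}. \tag{12}$$

*Loss-independent menus.* The menu $\mathcal F_t$ of round $t$ is independent of $W$. By (12) and Jensen's inequality,

$$\mathbb E_0\max_{S\in\mathcal F_t}W(S)\le\frac1b\log(Fe^{2b})\le3.$$

Summing over the window gives $\mathbb E_0\sum_hW_hn_h\le3n$. A change of measure then yields

$$\sum_h\pi_h\mathbf Q_h(V_h\le z_h,\ n_h\ge m_h)\le\frac1Z\,\mathbb E_0\sum_hW_hn_h\le0.01. \tag{13}$$

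Together with (10), this proves the lemma in case (c).

*Adaptive menus.* Call a bin *heavy* if $W(S)>8$. Let $I_h$ be the event that $h$ belongs to a heavy bin of the menu held in the first round of the window. This menu is independent of the stacks.

A heavy bin containing $h$ has $W(S\setminus\{h\})>7$. The other experts' stacks have the same law under $\mathbf Q_h$ as under $\mathbf P_0$. So (12), Markov's inequality and a union bound over the bins containing $h$ give

$$\mathbf Q_h(I_h)\le d\,e^{-5b}\le e^{-5}<0.01. \tag{14}$$

Let $n_h'$ count the window rounds in which $h$ is queried in a bin that is not heavy. On every run, $\sum_hW_hn_h'\le8n$. As in (13),

$$\sum_h\pi_h\mathbf Q_h(V_h\le z_h,\ n_h'\ge m_h)\le\frac{8n}Z\le0.01. \tag{15}$$

We must also rule out that the bias prompts the learner to re-bin. By (11) and $\log z\le\sqrt z$, we have $\pi_h\sqrt{z_h}\le2/H'$. Independence and (10) therefore give

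$$\operatorname{Var}_0\Big(\sum_h\pi_hV_h\Big)\le\sum_h\pi_h^2\sqrt{z_h}\le\frac2{H'}.$$

By the Cauchy–Schwarz inequality,

$$\sum_h\pi_h\mathbf Q_h(J)=\mathbb E_0\Big[\mathbf I[J]\sum_h\pi_hV_h\Big]\le\mathbf P_0(J)+\sqrt{2/H'}\le0.11. \tag{16}$$

Outside $J\cup I_h$ we have $n_h=n_h'$. Adding (10), (14), (15) and (16) gives $\sum_h\pi_h\mathbf Q_h(n_h\ge m_h)\le0.14$. □

The same bound holds for the absolute loss when the learner may predict any point of $[0,1]$ after seeing the advice in its bin. Draw the label as an independent fair bit, and let expert $h$ report the wrong label exactly when $\ell_t(h)=1$. If no queried expert is biased, the advice is independent of the label, and every prediction has expected loss $1/2$. If the biased expert is queried, every prediction has expected loss at least $(1-\varepsilon)/2$. The labels carry no further information about the losses, so (9) and Lemma 4 are unchanged. The two known bounds of Section 3 use independent fair bits with at most one biased expert, and transfer in the same way.

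## 8 Conclusion

For fixed costs, oblivious losses and $T\ge KL^5$, we determined the minimax regret of budgeted prediction with $r$ adaptive partitions, and with one menu having at most $d$ bins per expert. Adaptive re-binning divides the entropy term $H_1$ by $r$. Overlap reduces it by only $O(K\log\log(ed))$.

When both $r$ and $d$ exceed 1, we have proved a lower bound but no matching algorithm in general. For unit costs and $\log(ed)\le\sqrt M$, Algorithm 1 already matches it. Our adversary also concentrates its advantage in one window, so fewer re-binnings may suffice when the losses are identically distributed over time.
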